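# A short proof that Lemke's algorithm processes positive subdefinite matrices of rank at least two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan, Neogy and Das [Linear Algebra Appl. 338 (2001) 275] proved that Lemke's algorithm processes every linear complementarity problem whose matrix is positive subdefinite (PSBD) of rank $\geqslant 2$. Their proof combines a structure theorem of Crouzeix et al. with an analysis of principal submatrices. We replace both by two short arguments from the definition, one using connectedness and the other following a half-line. These show that such a matrix is either entrywise nonpositive or copositive star. We also give direct proofs that a copositive PSBD matrix of rank $\geqslant 2$ is sufficient, and of the termination theorem of Mohan, Neogy and Das for certain sums of copositive matrices.

*Keywords:* Positive subdefinite matrix; Copositive star; Sufficient matrix; Lemke's algorithm

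## 1. Introduction

Call a vector *unisigned* if it is nonnegative or nonpositive. A matrix $A\in\mathbb R^{n\times n}$ is *positive subdefinite* (PSBD) when

$$x^tAx<0\quad\Longrightarrow\quad A^tx\ \text{ is unisigned}.$$

Positive semidefinite matrices satisfy this condition vacuously. Symmetric PSBD matrices arose in the work of Martos [11] and of Cottle and Ferland [3] on generalized convexity of quadratic functions. The nonsymmetric theory is due to Crouzeix, Hassouni, Lahlou and Schaible [4].

For $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for vectors $w,z$ with

$$w=q+Az,\qquad w\geqslant0,\quad z\geqslant0,\qquad w^tz=0. \tag{1.1}$$

The main theorem of Mohan, Neogy and Das [12, Theorem 3.5 and Corollary 3.1] states that, if $A$ is PSBD of rank $\geqslant2$, then Lemke's algorithm [10] solves (1.1) whenever its linear constraints are feasible.

Their proof has two stages. The first is a theorem of [4]: $A^t$ is again PSBD, and $A$ is positive semidefinite, is copositive star, or satisfies $A+A^t\leqslant0$. The second stage deals with the last alternative. It examines the signs in principal submatrices of $A$ and $A^t$ and then partitions the index set, to conclude that $A$ is skew-symmetric or nonpositive [12, Lemmas 3.1 and 3.2]. Later work still relies on these two stages (see [8, Theorems 2.2, 2.3 and 3.19]), and we know of no shorter published route.

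The proof given here uses neither stage, nor any other earlier result on PSBD matrices. It rests on the fact that a unisigned vector orthogonal to a positive vector is zero. It needs no eigenvalues, no submatrices and no knowledge that $A^t$ is PSBD.

The contribution lies in the proofs. The alternative in Theorem 3.1 already appears in the proof of [12, Corollary 3.1], and its symmetric ancestor is Martos's theorem that a symmetric PSBD matrix is positive semidefinite or nonpositive [11]. Copositive star matrices were introduced by Gowda [6]. Perturbing a vector along a nonnegative direction, as in Lemma 3.2, is a familiar device for pseudomonotone matrices (see [6,7] and [8, Theorem 3.18]). We quote [4] as it is reported in [12], and have not compared our arguments with the original proofs in [4].

Section 2 fixes the notation and recalls the classical facts about Lemke's algorithm. In Section 3, Lemmas 3.1 and 3.2 and Theorems 3.1 and 3.2 make up the whole proof of the main theorem. The rest of that section recovers the companion results of [12].

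## 2. Preliminaries

Inequalities between vectors or matrices are entrywise, and $v>0$ means that every entry of $v$ is positive. We write $e$ for the vector of ones and $x=x^+-x^-$ for the splitting of $x$ into its positive and negative parts. The unisigned vectors form a closed set, and

$$u\ \text{unisigned},\quad v>0,\quad v^tu=0\quad\Longrightarrow\quad u=0. \tag{2.1}$$

Let $F(q,A)=\{z\geqslant0: q+Az\geqslant0\}$, and let $S(q,A)$ be the set of those $z$ that solve (1.1). In particular,

$$S(0,A)=\{x\geqslant0:\ Ax\geqslant0,\ x^tAx=0\}.$$

The matrix $A$ is

- in $Q_0$ if $S(q,A)\ne\emptyset$ whenever $F(q,A)\neq\emptyset$;
- *copositive* ($C_0$) if $x^tAx\geqslant0$ for all $x\geqslant0$;
- *copositive star* ($C_0^*$) if it is copositive and $A^tx\leqslant0$ for all $x\in S(0,A)$;
- *copositive plus* ($C_0^+$) if it is copositive and $(A+A^t)x=0$ for all $x\geqslant0$ with $x^tAx=0$;
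- *merely positive subdefinite* (MPSBD) if it is PSBD and $x^tAx<0$ for some $x$;
- *row sufficient* if the inequalities $x_i(A^tx)_i\leqslant0$, $i=1,\dots,n$, can hold together only as equalities, and *sufficient* if both $A$ and $A^t$ are row sufficient [2].

If $A$ is copositive, $x\geqslant0$ and $x^tAx=0$, then $x$ minimizes the quadratic form on $\mathbb R^n_+$. Hence

$$(A+A^t)x\geqslant0,\qquad\text{with equality if } x>0. \tag{2.2}$$

Lemke's algorithm is run with an arbitrary covering vector $d>0$ and with the lexicographic rule for degeneracy. We use only its basic termination property [1, Chapter 4]. If $q\geqslant0$, it returns $z=0$. Otherwise it stops after finitely many pivots, either at a solution or on a *secondary ray*. Such a ray is a half-line $(w,z,z_0)+\lambda(\tilde w,x,\xi)$, $\lambda\geqslant0$, with $z_0>0$ and $x\ne0$, all of whose points are nonnegative solutions of

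$$w=q+z_0d+Az,\qquad w^tz=0.$$

The algorithm *processes* LCP$(q,A)$ if it finds a solution whenever $F(q,A)\neq\emptyset$.

The following classical theorem is also used in [12]. We include its standard proof.

**Theorem 2.1** [1, Corollary 4.4.12 and Theorem 4.4.13]. *If $A$ is copositive and $x^tq\geqslant0$ for every $x\in S(0,A)$, then Lemke's algorithm finds a solution of LCP$(q,A)$.*

**Proof.** Suppose it stops on a secondary ray. Then $(\tilde w,x,\xi)\geqslant0$, $\tilde w=\xi d+Ax$ and $x^t\tilde w=x^tw=z^t\tilde w=0$. From $0=x^t\tilde w=\xi x^td+x^tAx$ we get $\xi=0$ and $x\in S(0,A)$. By (2.2), $x^tAz\geqslant-z^tAx=-z^t\tilde w=0$. Therefore $0=x^tw=x^tq+z_0x^td+x^tAz>x^tq$, contrary to the hypothesis. □

## 3. PSBD matrices and Lemke's algorithm

**Lemma 3.1.** *If $A$ is PSBD and $\operatorname{rank}(A)\geqslant2$, then $A\leqslant0$ or $A$ is copositive.*

**Proof.** The kernel $K$ of $A^t$ has codimension at least two, so the set

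$$\Omega=\{v>0:\ A^tv\neq0\}$$

is dense in $\mathbb R^n_+$ and connected. (Two points $u,v\in\Omega$ are joined by segments in $\Omega$ to any positive vector outside the proper subspaces $K+\mathbb Ru$ and $K+\mathbb Rv$.) For $v\in\Omega$,

$$v^tAv<0\quad\Longleftrightarrow\quad A^tv\leqslant0.$$

Indeed, if $v^tAv<0$, then $A^tv$ is unisigned and cannot be nonnegative. The converse holds because $v>0$ and $A^tv\ne0$.

The condition on the left is open and the one on the right is closed, so they hold everywhere on $\Omega$ or nowhere on $\Omega$. By density, the first case gives $A^tv\leqslant0$ for all $v\geqslant0$, that is, $A\leqslant0$. The second gives $v^tAv\geqslant0$ for all $v\geqslant0$. □

**Lemma 3.2.** *Let $A$ be copositive and PSBD, and let $x^tAx\leqslant0$. If $v>0$ satisfies $x^tAv>0$ and $v^tAx\geqslant0$, then $A^tv$ is a multiple of $A^tx$.*

**Proof.** Put $s=v^tAv/x^tAv\geqslant0$. For $\lambda>s$,

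$$(v-\lambda x)^tA(v-\lambda x)\leqslant v^tAv-\lambda\,x^tAv<0,$$

so $A^t(v-\lambda x)$ is unisigned. Letting $\lambda\downarrow s$, we find that $A^t(v-sx)$ is unisigned. This vector is orthogonal to $v$ by the choice of $s$, so it is zero by (2.1). □

**Theorem 3.1.** *If $A$ is PSBD and $\operatorname{rank}(A)\geqslant2$, then $A\leqslant0$ or $A\in C_0^*$.*

**Proof.** By Lemma 3.1 we may assume that $A$ is copositive. Let $x\in S(0,A)$. If $A^tx$ had a positive entry, the open set $\{v>0: x^tAv>0\}$ would be nonempty. Since $Ax\geqslant0$, Lemma 3.2 shows that $A^t$ would map this open set into a line, forcing $\operatorname{rank}(A)\leqslant1$. Hence $A^tx\leqslant0$. □

The main theorem of [12] follows.

**Theorem 3.2.** *If $A$ is PSBD and $\operatorname{rank}(A)\geqslant2$, then Lemke's algorithm processes LCP$(q,A)$ for every $q$ and every covering vector $d>0$. In particular, $A\in Q_0$.*

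**Proof.** Let $z\in F(q,A)$. If $A\leqslant0$, then $q\geqslant-Az\geqslant0$ and the algorithm returns the solution $0$. If $A\in C_0^*$, then every $x\in S(0,A)$ satisfies $x^tq\geqslant-x^tAz=-(A^tx)^tz\geqslant0$, and Theorem 2.1 applies. □

Both uses of the rank hypothesis are necessary.

**Example 3.1.** The matrices

$$B=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\1&0\end{bmatrix}$$

have rank one. They are PSBD because $B^tx$ and $C^tx$ are always unisigned. The matrix $B$ is neither nonpositive nor copositive; here the line $v_1=v_2$ disconnects $\Omega$. The matrix $C$, taken from [12, Example 3.4], is copositive but not copositive star. For $q=(-1,-2)^t$, the problem LCP$(q,C)$ is feasible and has no solution.

Corollary 3.1 of [12] also contains a statement about rank one, which can be checked directly.

**Theorem 3.3.** *Let $A=ab^t$ be copositive, with $a,b\neq0$, and suppose that $a_i=0$ whenever $b_i=0$. Then $A\in C_0^*$, and Lemke's algorithm processes LCP$(q,A)$ for every $q$.*

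**Proof.** Let $x\in S(0,A)$. We show that $a^tx=0$, so that $A^tx=0$. As $(a^tx)(b^tx)=0$, we may assume $b^tx=0$.

If $b$ is unisigned, then $x_i=0$ whenever $b_i\ne0$, and so $a^tx=0$. Otherwise choose $u>0$ with $b^tu=0$. For both $y=u$ and $y=u+x$, (2.2) gives $0=(A+A^t)y=(a^ty)b$, and again $a^tx=0$. Thus $A\in C_0^*$, and the proof of Theorem 3.2 applies. □

The next result is [12, Theorem 3.6], which is deduced there from [4] and from Gowda's theorem that pseudomonotone matrices are row sufficient [7]. Lemma 3.2 gives it without reference to pseudomonotonicity.

**Theorem 3.4.** *If $A$ is copositive and PSBD and $\operatorname{rank}(A)\geqslant2$, then $A$ is sufficient.*

**Proof.** We first show that $A^t$ is PSBD. Let $x^tAx<0$. Replacing $x$ by $-x$ if necessary, assume $0\neq A^tx\geqslant0$. If $Ax$ had a positive entry, then by Lemma 3.2 the matrix $A^t$ would map the nonempty open set $\{v>0:v^tAx>0\}$ into a line. This is impossible, so $Ax\leqslant0$. Thus $A^t$ satisfies the same hypotheses as $A$, and it is enough to prove that $A$ is row sufficient.

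Suppose that $x_i(A^tx)_i\leqslant0$ for all $i$, with at least one strict inequality. Then $x^tAx<0$, and we may again assume $0\neq A^tx\geqslant0$. It follows that $(A^tx)_i=0$ whenever $x_i>0$, so $x^tAx^+=0$.

For every $y$ near $x$ we have $y^tAy<0$, and $A^ty$ has a positive entry. Hence $A^ty\geqslant0$ and $y^tAx^+\geqslant0$. The linear function $y\mapsto y^tAx^+$ therefore has a local minimum at $x$, which forces $Ax^+=0$.

A nonzero copositive matrix cannot be nonpositive, so $A\in C_0^*$ by Theorem 3.1. Since $x^+\in S(0,A)$, we get $A^tx^+\leqslant0$. Consequently

$$x^tAx=(x^-)^tAx^--(A^tx^+)^tx^-\geqslant0,$$

a contradiction. □

**Remark 3.1.** Copositivity is also necessary in Theorem 3.4. By Lemma 3.1, a PSBD matrix of rank $\geqslant2$ that is not copositive is nonpositive and nonzero, and then $x=e$ violates row sufficiency.

We finish with [12, Theorem 3.7], which belongs to the line of termination results begun by Evers [5] and Jones [9]. The hypothesis $\operatorname{rank}(M)\geqslant2$ made in [12] is not needed.

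**Theorem 3.5.** *Let $A=M+N$, where $M$ is MPSBD and copositive plus and $N$ is copositive. If $q+Mu-N^ty\geqslant0$ for some $u\in\mathbb R^n$ and $y\geqslant0$, then Lemke's algorithm finds a solution of LCP$(q,A)$ for every covering vector $d>0$.*

**Proof.** The matrix $A$ is copositive. Let $x\in S(0,A)$. Then $x^tMx=0$, and so $(M+M^t)x=0$. Choose $p$ with $p^tMp<0$. For every real $\lambda$,

$$(p+\lambda x)^tM(p+\lambda x)=p^tMp<0,$$

so $M^t(p+\lambda x)$ is nonzero and unisigned. By (2.1), the affine function $\lambda\mapsto e^tM^t(p+\lambda x)$ has no zero, whence $e^tM^tx=0$. The vector $M^tx=\lim_{\lambda\to\infty}\lambda^{-1}M^t(p+\lambda x)$ is unisigned, so it vanishes by (2.1).

It follows that $Mx=0$ and $Nx=Ax\geqslant0$. Hence

$$0\leqslant x^t(q+Mu-N^ty)=x^tq-(Nx)^ty\leqslant x^tq,$$

and Theorem 2.1 completes the proof. □

## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, New York, 1992.

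[2] R.W. Cottle, J.S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

[3] R.W. Cottle, J.A. Ferland, On pseudo-convex functions of nonnegative variables, Math. Programming 1 (1971) 95–101.

[4] J.-P. Crouzeix, A. Hassouni, A. Lahlou, S. Schaible, Positive subdefinite matrices, generalized monotonicity, and linear complementarity problems, SIAM J. Matrix Anal. Appl. 22 (2000) 66–85.

[5] J.J.M. Evers, More with the Lemke complementarity algorithm, Math. Programming 15 (1978) 214–219.

[6] M.S. Gowda, Pseudomonotone and copositive star matrices, Linear Algebra Appl. 113 (1989) 107–118.

[7] M.S. Gowda, Affine pseudomonotone mappings and the linear complementarity problem, SIAM J. Matrix Anal. Appl. 11 (1990) 373–380.

[8] R. Jana, A.K. Das, S. Sinha, On semimonotone star matrices and linear complementarity problem, arXiv:1808.00281, 2018.

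[9] P.C. Jones, Even more with the Lemke complementarity algorithm, Math. Programming 35 (1986) 239–242.

[10] C.E. Lemke, Bimatrix equilibrium points and mathematical programming, Management Sci. 11 (1965) 681–689.

[11] B. Martos, Subdefinite matrices and quadratic forms, SIAM J. Appl. Math. 17 (1969) 1215–1223.

[12] S.R. Mohan, S.K. Neogy, A.K. Das, More on positive subdefinite matrices and the linear complementarity problem, Linear Algebra Appl. 338 (2001) 275–285.
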